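# A Sharp Rank Condition for Universality of Tessellated Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Tessellated Kernels (TKs) are parameterized by a positive semidefinite matrix $P$ and are known to be universal when $P$ is positive definite. For degree two or more, however, the optimal $P$ in trace-constrained kernel learning is always singular. We extend the universality theorem to singular matrices. For $n$ features and degree $d$, a TK is universal whenever the nullity of $P$ is less than $2\binom{n+d}{n}$, this number being reduced by one if $n=1$ or $d\le1$. The threshold is optimal for every $n$ and $d$. Beyond it, almost every TK of every positive rank is still universal. For $d\le1$ we give a necessary and sufficient condition, while for some fixed $n$ and $d$ we show that universality is undecidable, even in rank one. Finally, for $n\ge2$, data in general position and almost every weighting of the trace constraint, every optimal kernel of the soft margin Support Vector Machine (SVM) problem is universal.

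## 1. Introduction

This paper concerns the approximation power of kernels that are selected by convex optimization. In the approach of Lanckriet et al. (2004), the kernel of an SVM is a decision variable ranging over a convex set. Whichever kernel is selected, one would like it to have the following property (see Micchelli et al., 2006).

**Definition 1.** A continuous positive kernel on a compact set $X$ is *universal* if its Reproducing Kernel Hilbert Space (RKHS) is dense in $\mathcal C(X)$ in the uniform norm.

Colbert and Peet (2020a) introduced the Tessellated Kernels $k_P$, which depend linearly on a matrix $P\succeq0$. Their main theorem states that $k_P$ is universal when $P\succ0$. Faster algorithms and an extension to regression followed in Colbert and Peet (2020b) and Talitckii et al. (2024). The latter paper gives a detailed proof of universality when the domain of integration is slightly larger than the domain of the data. To our knowledge, $P\succ0$ is the best published condition. The proof subtracts from $k_P$ a multiple of one fixed universal kernel, a step that can fail as soon as $P$ has a zero eigenvalue.

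**Singular Tessellated Kernels.** The restriction matters because, for $d\ge2$, no minimizer of the learning problem is positive definite (Theorem 12). Our main result, Theorem 8, replaces $P\succ0$ by

$$
\dim\ker P<\rho(n,d):=\begin{cases}2\binom{n+d}{n}-1,& n=1\text{ or }d\le1,\\[2pt] 2\binom{n+d}{n},& n\ge2\text{ and }d\ge2,\end{cases}
$$

and shows that $\rho(n,d)$ cannot be increased. We then treat matrices of any rank. Generic TKs of each positive rank are universal (Theorem 9). The universal TKs of degree at most one have a simple characterization (Theorem 10), whereas no computable characterization exists in general (Theorem 11). Learned kernels are generically universal as well (Theorem 12). The common method is to convert a failure of universality into differential equations for the Laplace transform of a measure.

Section 2 recalls the kernels and the learning problem, and Section 3 derives the differential equations. Section 4 proves the universality theorems, which Section 5 applies to kernel learning. Section 6 finds the sharp threshold for a second version of the TK basis.

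## 2. Formulation of the TK Learning Problem

Vector inequalities are componentwise, and $\mathbb N$ includes $0$. Let $X=[a,b]\subset\mathbb R^n$ and $Y=[a',b']$, where $a'<a<b<b'$. Let $\Pi_d$ be the space of real polynomials in $(z,x)\in\mathbb R^{2n}$ of degree at most $d$. Its monomial basis $Z_d(z,x)$ has length $q=\binom{2n+d}{d}$. We write $c_j=\binom{n+j}{n}$ and $c_{-1}=0$. For $P\succeq0$ of size $2q$ and $x,y\in X$, the TK is

$$
k_P(x,y)=\int_YN(z,x)^TPN(z,y)\,dz,\qquad N(z,x)=\begin{bmatrix}Z_d(z,x)\,\mathbf 1[x\le z]\\ Z_d(z,x)\,\mathbf 1[x\ge z]\end{bmatrix}.\tag{1}
$$

The margin between $X$ and $Y$ appears in the experiments of Colbert and Peet (2020a) and in Talitckii et al. (2024). The original theorem was stated with $Y=X$, but the margin cannot be dropped when $n\ge2$. Indeed, if $Y=X$ and $x$ is a vertex other than $a$ or $b$, then $N(\cdot,x)=0$ almost everywhere, so the whole RKHS vanishes at $x$.

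A vector $v=(v_+,v_-)\in\mathbb R^{2q}$ determines the polynomials

$$
p_v^\pm=v_\pm^TZ_d,\qquad w_v=p_v^++(-1)^np_v^-.
$$

Now take distinct points $x_1,\dots,x_m\in X$, labels $y_i\in\{-1,1\}$ that are not all equal, and $C>0$. Let $\mathcal A=\{\alpha\in[0,C]^m:\sum_i\alpha_iy_i=0\}$. For a weight $W\succ0$, the learning problem is

$$
\min_{P\succeq0,\ \operatorname{tr}(WP)\le1}\ \max_{\alpha\in\mathcal A}\ \sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jk_P(x_i,x_j).\tag{2}
$$

The usual trace constraint is the case $W=I$.

## 3. Annihilating Measures Satisfy Differential Equations

In this section we describe the measures that obstruct universality. Throughout, $\mu$ is a nonzero finite signed Borel measure on $X$. Define

$$
T_\mu:\mathbb R^{2q}\to L_2(Y),\qquad (T_\mu v)(z)=\int v^TN(z,x)\,d\mu(x).
$$

We start from the standard dual criterion (Micchelli et al., 2006).

**Lemma 2.** *The kernel $k_P$ is continuous. It fails to be universal if and only if $\operatorname{range}P\subset\ker T_\mu$ for some $\mu$.*

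**Proof.** By dominated convergence, the feature map $x\mapsto P^{1/2}N(\cdot,x)\in L_2(Y)^{2q}$ is continuous. The RKHS consists of the functions $x\mapsto\int_Yg(z)^TP^{1/2}N(z,x)\,dz$ with $g\in L_2(Y)^{2q}$. By the Hahn–Banach and Riesz theorems, it fails to be dense exactly when some $\mu$ annihilates it. By Fubini's theorem, this means that $P^{1/2}\int N(z,x)\,d\mu(x)=0$ for almost every $z\in Y$. Finally, $P$ and $P^{1/2}$ have the same range. ∎

Every subspace is the range of some $P\succeq0$. Hence the smallest nullity of a matrix defining a non-universal TK is $\min_\mu\operatorname{rank}T_\mu$.

### 3.1 Reduction to a Single Orthant

For $\sigma\in\{-1,1\}^n$, write $x\le_\sigma z$ if $\sigma_i(z_i-x_i)\ge0$ for all $i$. For $p\in\Pi_d$ and $z\in\mathbb R^n$, put

$$
A_p^\sigma(z)=\int_{x\le_\sigma z}p(z,x)\,d\mu(x).
$$

The superscripts $+$ and $-$ denote the two constant sign vectors, so that $T_\mu v=A^+_{p_v^+}+A^-_{p_v^-}$ on $Y$.

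Let $G$ be the set of $z$ for which every hyperplane $\{x:x_i=z_i\}$ is $|\mu|$-null. It is a product of sets with countable complements, and each $A_p^\sigma$ is continuous at every point of $G$. Thus a sum of such functions vanishes almost everywhere on an open set $U$ if and only if it vanishes on $G\cap U$. Define the subspaces

$$
K_\mu=\{p\in\Pi_d:A_p^+=0\text{ on }G\}\ \subset\ B_\mu=\{p\in\Pi_d:A_p^+=0\text{ on }G\setminus X\}.
$$

**Lemma 3.**

*(a) If $A_p^\sigma=0$ on $G\setminus X$ for one $\sigma$, then $A_p^\tau=(\prod_i\sigma_i\tau_i)A_p^\sigma$ on $G$ for every $\tau$.*

*(b) $T_\mu v=0$ if and only if $p_v^+\in B_\mu$ and $w_v\in K_\mu$. In that case $p_v^-\in B_\mu$ as well. Consequently*

$$
\operatorname{rank}T_\mu=\operatorname{codim}B_\mu+\operatorname{codim}K_\mu.\tag{3}
$$

**Proof.** (a) After reflecting coordinates, assume $\sigma=+$. For nonempty $S\subset\{1,\dots,n\}$, let $E_S(z)$ be the integral defining $A_p^+(z)$ with the constraints $x_i\le z_i$, $i\in S$, omitted. It is a polynomial in $(z_i)_{i\in S}$. If $z\in G$ and $z_i>b_i$ for all $i\in S$, it equals $A_p^+(z)=0$. Hence $E_S=0$ on $G$.

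For $z\in G$ we have $\mathbf 1[x_i\ge z_i]=1-\mathbf 1[x_i\le z_i]$ for $|\mu|$-almost every $x$. Substituting this in $A_p^\tau$ and expanding gives $(\prod_i\tau_i)A_p^+$ plus a combination of the $E_S$.

(b) Suppose $T_\mu v=0$. Then $F=A^+_{p_v^+}+A^-_{p_v^-}$ vanishes on $G\cap\operatorname{int}Y$. With the other coordinates fixed, $F$ is a polynomial in $z_i$ on each of the half-lines $z_i<a_i$ and $z_i>b_i$. Both half-lines meet $(a_i',b_i')$. Extending one coordinate at a time gives $F=0$ on $G$.

At each point outside $X$, one of the two terms of $F$ is an integral over the empty set. So both terms vanish on $G\setminus X$. By (a), $p_v^\pm\in B_\mu$ and $F=A_{w_v}^+$ on $G$, whence $w_v\in K_\mu$.

Conversely, if $p_v^+\in B_\mu$ and $w_v\in K_\mu$, then $p_v^-\in B_\mu$, and (a) gives $F=A^+_{w_v}=0$ on $G$. Equation (3) follows because $v\mapsto(p_v^+,w_v)$ is an isomorphism onto $\Pi_d\times\Pi_d$. ∎

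### 3.2 Representation Using the Laplace Transform

Define the entire functions

$$
f(s)=\int e^{-s\cdot x}d\mu(x),\qquad f_\beta(s)=(-\partial)^\beta f(s)=\int x^\beta e^{-s\cdot x}d\mu(x).
$$

Note that $f\not\equiv0$. Every $p\in\Pi_d$ has a unique expansion

$$
p(z,x)=\sum_{|\gamma|+|\beta|\le d}p_{\gamma\beta}\frac{(z-x)^\gamma}{\gamma!}x^\beta.\tag{4}
$$

**Lemma 4.** *We have $p\in K_\mu$ if and only if $\sum p_{\gamma\beta}s^{-\gamma}f_\beta(s)\equiv0$. Hence $\operatorname{codim}K_\mu=\dim M$, where*

$$
M=\operatorname{span}_{\mathbb R}\{s^{-\gamma}f_\beta:|\gamma|+|\beta|\le d\}.
$$

**Proof.** The function $A_p^+$ has polynomial growth and is supported in $\{z\ge a\}$. For $s>0$, Fubini's theorem gives

$$
\int e^{-s\cdot z}A_p^+(z)\,dz=\frac1{s_1\cdots s_n}\sum p_{\gamma\beta}s^{-\gamma}f_\beta(s).
$$

The claim follows from uniqueness of the Laplace transform and analytic continuation. ∎

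First order equations for $f$ are very restrictive.

**Lemma 5.** *Suppose $\xi\cdot\nabla f=rf$, where $\xi\in\mathbb R^n\setminus\{0\}$ and $r\in\mathbb R(s)$ is a rational function. Then $r$ is constant, and $\mu$ is supported on the hyperplane $\xi\cdot x+r=0$.*

**Proof.** Choose an open ball $U\subset\mathbb R^n$ such that neither $f$ nor the denominator of $r$ vanishes on $\mathrm iU$. For $\omega\in U$, let $g(t)=f(\mathrm i\omega+t\xi)$. This is the Laplace transform of $\nu_\omega$, the image of the measure $e^{-\mathrm i\omega\cdot x}\mu$ under $x\mapsto\xi\cdot x$.

The function $g$ has exponential type. It has finitely many zeros because $g'/g$ is rational. By Hadamard's factorization theorem, $g(t)=\pi(t)e^{-ct}$ for a polynomial $\pi$ and some $c\in\mathbb C$. Since $g$ is bounded on the imaginary axis, $c$ is real and $\pi$ is constant. Thus $c=-r(\mathrm i\omega)$ and $\nu_\omega=g(0)\delta_c\ne0$.

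It follows that the hyperplane $\xi\cdot x=c$ has positive $|\mu|$-measure, which is possible for only countably many $c$. The continuous real function $\omega\mapsto r(\mathrm i\omega)$ is therefore constant on $U$, and so $r$ is constant. The differential equation now says that the measure $(\xi\cdot x+r)\mu$ has zero Laplace transform. ∎

### 3.3 Minimal Points of the Support

Call $x^0\in\operatorname{supp}\mu$ *$\sigma$-minimal* if no other $x\in\operatorname{supp}\mu$ satisfies $x\le_\sigma x^0$. If the compact set $\{x\in\operatorname{supp}\mu:x\le_\sigma z\}$ is nonempty, it contains a $\sigma$-minimal point, namely any minimizer of $\sigma\cdot x$. The next lemma is a local form of the classical uniqueness argument for Volterra equations.

**Lemma 6.** *If $p\in K_\mu$ and $x^0$ is $\sigma$-minimal for some $\sigma$, then $p(x^0,x^0)=0$.*

**Proof.** By Lemma 3(a), $A_p^\sigma=0$ on $G$. After a reflection we may assume $\sigma=+$. Write $p=\sum_\gamma p_\gamma(x)(z-x)^\gamma/\gamma!$, so that $p_0(x)=p(x,x)$.

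Let $h_0=\delta_0$, and for $j\ge1$ let $h_j$ be the measure $t^{j-1}dt/(j-1)!$ on $t\ge0$. Put $H_\gamma=h_{\gamma_1}\otimes\dots\otimes h_{\gamma_n}$. Applying $\partial_1\cdots\partial_n$ to $A_p^+=0$ in the sense of distributions gives

$$
p_0\mu=-\sum_{\gamma\ne0}H_\gamma*(p_\gamma\mu).\tag{5}
$$

Let $U_\epsilon=\{x:x_i<x_i^0+\epsilon\text{ for all }i\}$, and let $\eta$ be the supremum of $\|x-x^0\|_\infty$ over $U_\epsilon\cap\operatorname{supp}\mu$. By minimality and compactness, $\eta\to0$ as $\epsilon\to0$. For $x\in\operatorname{supp}\mu$, the number $H_\gamma(U_\epsilon-x)$ is zero if $x\notin U_\epsilon$, and is at most $(\epsilon+\eta)^{|\gamma|}$ otherwise. Taking total variations on $U_\epsilon$ in (5) yields

$$
\big(|p_0(x^0)|-o(1)\big)\,|\mu|(U_\epsilon)\le o(1)\,|\mu|(U_\epsilon).
$$

Since $|\mu|(U_\epsilon)>0$, we conclude that $p_0(x^0)=0$. ∎

## 4. Universality of Singular Tessellated Kernels

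In this section we prove the sharp rank condition and then examine the kernels that lie beyond it.

### 4.1 TKs of Nullity Less Than $\rho(n,d)$ Are Universal

Put $u_i=1/s_i$, and let $\mathcal P_j$ be the space of real polynomials in $u$ of degree at most $j$. Thus $\dim\mathcal P_j=c_j$. We need a growth estimate of the type due to Macaulay (1927), and include a direct proof.

**Lemma 7.** *Let $d\ge1$, and let $V$ be a real subspace of dimension $n$ in a finite-dimensional vector space over $\mathbb R(u)$. Then the real span of $\mathcal P_{d-1}V$ has dimension at least $c_d-1$.*

**Proof.** Choosing coordinates and clearing denominators, assume $V\subset\mathbb R[u]^\ell$. Fix a monomial order on this module. By elimination, $V$ has a basis with distinct leading monomials $u^{\beta_j}e_{l_j}$, $j=1,\dots,n$. Elements with distinct leading monomials are independent, so it suffices to count the monomials $u^{\beta_j+\gamma}e_{l_j}$ with $|\gamma|\le d-1$.

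Append a coordinate to each $\beta_j$ to make its sum zero, and to each $\gamma$ to make its sum $d-1$. Then $\gamma\in\mathbb N^{n+1}$. Fix $j$. For each $i<j$ with $l_i=l_j$, choose a coordinate in which $\beta_i$ exceeds $\beta_j$. If $\gamma$ vanishes in the at most $j-1$ chosen coordinates, then $\beta_j+\gamma\notin\beta_i+\mathbb N^{n+1}$ for each such $i$. Hence index $j$ contributes at least $\binom{n+d-j}{d-1}$ new monomials, and

$$
\sum_{j=1}^n\binom{n+d-j}{d-1}=c_d-1.\qquad∎
$$

**Theorem 8.** *Let $n\ge1$, $d\ge0$ and $P\succeq0$. If $\dim\ker P<\rho(n,d)$, then $k_P$ is universal on $X$. Moreover, there is a $P\succeq0$ with $\dim\ker P=\rho(n,d)$ for which $k_P$ is not universal.*

**Proof.** By Lemma 2, we must show that $\min_\mu\operatorname{rank}T_\mu=\rho(n,d)$.

*Step 1: If $1\notin B_\mu$, then $\operatorname{rank}T_\mu\ge2c_d$.* In this case $A_1^+$ is nonzero on a nonempty open set outside $X$. For a polynomial $\pi$ in $z$ alone we have $A_\pi^+=\pi A_1^+$, so no nonzero such $\pi$ lies in $B_\mu$. Thus $\operatorname{codim}K_\mu\ge\operatorname{codim}B_\mu\ge c_d$, and (3) applies.

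*Step 2: If $1\in B_\mu$, then $\operatorname{rank}T_\mu\ge\dim M\ge2c_d-1$.* The first inequality follows from (3) and Lemma 4. The second is clear for $d=0$, so let $d\ge1$.

We claim that $\mu$ is not supported on a hyperplane. Otherwise, the projection that deletes a suitable coordinate $x_i$ would map that hyperplane homeomorphically onto $\mathbb R^{n-1}$, and the image of $\mu$ would be nonzero. But the distribution function of the image (its total mass, if $n=1$) is $A_1^+(z)$ with $z_i>b_i$, which vanishes on $G$. This proves the claim.

By Lemma 5, the functions $f_{e_1},\dots,f_{e_n}$ are therefore linearly independent over $\mathbb R$ modulo $\mathbb R(s)f$. Consider

$$
M'=\mathcal P_df+\sum_{i=1}^n\mathcal P_{d-1}f_{e_i}\subset M.
$$

Its intersection with $\mathbb R(s)f$ has dimension at least $c_d$. By Lemma 7, its image modulo $\mathbb R(s)f$ has dimension at least $c_d-1$. Hence $\dim M'\ge2c_d-1$.

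*Step 3: If $1\in B_\mu$ and $n,d\ge2$, then $\dim M\ge2c_d$.* Suppose not. Then $M=M'$, so $f_{e_i+e_j}\in M'$ for all $i,j$. By Lemma 4 there are polynomials $p_{ij}\in K_\mu$ with

$$
p_{ij}(x,x)=x_ix_j-\ell_{ij}(x),\qquad \ell_{ij}\text{ affine}.
$$

Let $\mathcal Z$ be the common zero set of these quadratics. By induction on the degree, every polynomial agrees on $\mathcal Z$ with an affine function. Polynomials interpolate arbitrary values on finite sets, so $|\mathcal Z|\le n+1$.

Each of the $2^n$ orders has a minimal point, and by Lemma 6 all minimal points lie in $\mathcal Z$. Since $2^n>n+1$, some $x^0$ is both $\sigma$-minimal and $\tau$-minimal with $\sigma\ne\tau$.

There are finitely many $\sigma$-minimal points $x\ne x^0$, and none of the closed sets $\{z:x\le_\sigma z\}$ they define contains $x^0$. The same holds for $\tau$. Let $U$ be an open neighborhood of $x^0$ that avoids all these sets.

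Suppose $z\in G\cap U$ and $A_1^+(z)\ne0$. By Lemma 3(a), $A_1^\sigma(z)\ne0$, so some $\sigma$-minimal point $x$ satisfies $x\le_\sigma z$. By the choice of $U$, this point is $x^0$. Likewise $x^0\le_\tau z$. Thus $z_i=x_i^0$ for an index $i$ with $\sigma_i\ne\tau_i$. It follows that $A_1^+=0$ almost everywhere on $U$. Then $\mu=\partial_1\cdots\partial_nA_1^+$ vanishes on $U$, contradicting $x^0\in\operatorname{supp}\mu$.

*Step 4: The bounds are attained.* For $\mu=\delta_{x^0}$, both $K_\mu$ and $B_\mu$ contain $\{p:p(\cdot,x^0)=0\}$, which has codimension $c_d$. So $\operatorname{rank}T_\mu\le2c_d$, which settles the case $n,d\ge2$.

For the other cases, let $L_j$ be the Legendre polynomial of degree $j$, rescaled to the relevant interval, and take

$$
d\mu=\prod_{i=1}^nL_{d+1}(x_i)\,dx\quad\text{on }X.\tag{6}
$$

Orthogonality gives $B_\mu=\Pi_d$, so $\operatorname{rank}T_\mu=\operatorname{codim}K_\mu\le q$. If $d\le1$, then $q=2c_d-1$. If $n=1$, each $A_p^+$ vanishes outside $[a,b]$. On $[a,b]$ it is a polynomial of degree at most $2d+2$ that vanishes at both endpoints. Hence $\operatorname{codim}K_\mu\le2d+1=2c_d-1$. ∎

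For example, when $d=1$, every $P$ whose rank exceeds half its size defines a universal kernel. When $n=10$ and $d=2$, the matrix may have 131 zero eigenvalues, and the guarantee fails at 132.

### 4.2 Almost All TKs of Every Rank Are Universal

For matrices of smaller rank we adapt the indicial equation of Frobenius. Let $\kappa_j(v)$ be the coefficient of $(z_1-x_1)^{d-j}x_1^j/(d-j)!$ in the expansion (4) of $w_v$. Define

$$
\chi_v(t)=\sum_{j=0}^d(-1)^j\kappa_j(v)\,t(t-1)\cdots(t-j+1),\qquad \mathcal V_t=\{v:\chi_v(t)=0\}.
$$

Each $\mathcal V_t$ is a hyperplane in $\mathbb R^{2q}$.

**Theorem 9.** *If $k_P$ is not universal, then both of the following hold.*

*(a) $\operatorname{range}P\subset\mathcal V_t$ for some $t\in\mathbb N$.*

*(b) There is an $x\in X$ with $w_v(x,x)=0$ for all $v\in\operatorname{range}P$.*

*Consequently, for each $r=1,\dots,2q$, the kernel $k_{RR^T}$ is universal for all $R$ in an open set of full measure in $\mathbb R^{2q\times r}$.*

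**Proof.** By Lemmas 2 and 3, there is a $\mu$ with $w_v\in K_\mu$ for all $v\in\operatorname{range}P$. Lemma 6 gives (b).

For (a), expand $f(s)=\sum_{l\ge t}s_1^lg_l(s_2,\dots,s_n)$ with $g_t\not\equiv0$. The operator $s^{-\gamma}(-\partial)^\beta$ lowers the power of $s_1$ by $\gamma_1+\beta_1\le d$. Equality holds only for the terms that define $\chi_v$. In the equation of Lemma 4 for $w_v$, the coefficient of $s_1^{t-d}$ is therefore $\chi_v(t)g_t$. Hence $\chi_v(t)=0$.

Finally, let $\mathcal O$ be the set of $v$ for which $\kappa_d(v)\ne0$ and $\chi_v$ has no root in $\mathbb N$. Its complement is a countable union of hyperplanes. It is open because the roots of a polynomial of fixed degree vary continuously. By (a), $k_{RR^T}$ is universal whenever the first column of $R$ lies in $\mathcal O$. ∎

Thus universality can be certified from a single vector in the range of $P$, by checking one univariate polynomial for nonnegative integer roots.

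### 4.3 Universal TKs of Degree at Most One Have an Exact Description

The benchmark experiments of Colbert and Peet (2020a) use $d\le1$. For these degrees we can give a complete answer. Partition $P$ into $q\times q$ blocks and put

$$
Q=P_{11}+(-1)^n(P_{12}+P_{21})+P_{22}.
$$

**Theorem 10.** *Let $d\le1$. Then $k_P$ is universal if and only if $Q\ne0$ and $k_P(x,x)>0$ for all $x\in X$.*

**Proof.** Since $P\succeq0$, we have $Q=0$ exactly when $w_v=0$ for all $v\in\operatorname{range}P$. In that case the measure (6) annihilates the RKHS, by Lemma 3(b). If $k_P(x,x)=0$, then $\delta_x$ annihilates it. This proves necessity.

For sufficiency we use the following fact, valid in every dimension.

$(*)$ *If $\deg p\le1$ and $A_p^+=0$ on $G$, then $p$ does not depend on $z$ and vanishes on $\operatorname{supp}\mu$.*

To see this, write $p=c+\xi\cdot x+h\cdot(z-x)$. Lemma 4 gives $\xi\cdot\nabla f=(c+\sum_ih_i/s_i)f$. If $\xi=0$, this forces $p=0$. Otherwise Lemma 5 gives $h=0$ and $c+\xi\cdot x=0$ on the support.

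Now suppose that $Q\ne0$ and $\operatorname{range}P\subset\ker T_\mu$. Applying $(*)$ to a nonzero $w_v$ shows that $\mu$ is supported on a hyperplane. Relabel coordinates so that, on this hyperplane, $x_1$ is an affine function of $x'=(x_2,\dots,x_n)$.

We claim that every $p\in B_\mu$ satisfies $p(\cdot,x)=0$ for all $x\in\operatorname{supp}\mu$. If $n=1$, then $\mu$ is a point mass and the claim is immediate. If $n\ge2$, eliminate $x_1$ to write $p=h_1z_1+p'(z',x')$ on the hyperplane. Let $\mu'\ne0$ be the image of $\mu$ under $x\mapsto x'$. For $z\in G$ with $z_1>b_1$,

$$
0=h_1z_1\,\mu'\{x'\le z'\}+\int_{x'\le z'}p'(z',x')\,d\mu'(x').
$$

Varying $z_1$ gives $h_1=0$. Applying $(*)$ to $p'$ and $\mu'$ proves the claim.

By Lemma 3(b), the claim applies to $p_v^\pm$ for every $v\in\operatorname{range}P$. Hence $PN(\cdot,x)=0$, and so $k_P(x,x)=0$, for $x\in\operatorname{supp}\mu$. ∎

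The appendix shows that this criterion fails for $d=2$.

### 4.4 Universality of Rank One TKs Is Undecidable

We next show that no criterion covering all TKs can be checked by an algorithm. We use the following form of the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). There is an integer polynomial $F(\tau,t_1,\dots,t_\ell)$ such that no algorithm decides, given $\tau\in\mathbb N$, whether $F(\tau,\cdot)$ has a zero in $\mathbb Z^\ell$.

Encoding integers as eigenvalues of commuting differential operators is a known device, used for power series solutions by Denef and Lipshitz (1984). We use Legendre operators because the solutions we need are compactly supported measures.

**Theorem 11.** *There exist $n$ and $d$ such that, for $X=[-1,1]^n$ and $Y=[-2,2]^n$, no algorithm decides from $v\in\mathbb Q^{2q}$ whether $k_{vv^T}$ is universal.*

**Proof.** Let $n=2\ell$ and

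$$
\Phi(\lambda)=F\Big(\tau,\frac{\lambda_1-\lambda_2}2,\dots,\frac{\lambda_{n-1}-\lambda_n}2\Big).
$$

For $j\in\mathbb N^n$, put $\lambda(j)_i=j_i(j_i+1)$. The differences of numbers of this form are exactly the even integers. So $F(\tau,\cdot)$ has an integer zero if and only if $\Phi(\lambda(j))=0$ for some $j$.

The operators $\Lambda_i=-\partial_{x_i}(1-x_i^2)\partial_{x_i}$ commute and do not raise degrees. The products $L_j(x)=\prod_iL_{j_i}(x_i)$ satisfy $\Lambda_iL_j=\lambda(j)_iL_j$. Let $e=2\deg F+1$ and $d=ne$, and define $v$ by

$$
p_v^-=0,\qquad p_v^+=w:=\Phi(\Lambda)\prod_i(z_i-x_i)^e.
$$

This vector is rational and computable from $\tau$. By Lemmas 2 and 3, its kernel is not universal exactly when $w\in K_\mu$ for some $\mu$.

The operator $\Phi(\Lambda)$ has order less than $e$. Hence

$$
w(z,x)\mathbf 1[x\le z]=\Phi(\Lambda)\prod_i\max(z_i-x_i,0)^e,
$$

and for $s>0$,

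$$
\int e^{-s\cdot z}A_w^+(z)\,dz=\frac{(e!)^n}{(s_1\cdots s_n)^{e+1}}\int\Phi(\Lambda)\exp(-s\cdot x)\,d\mu(x).
$$

The last integral is entire in $s$. Taking Taylor coefficients, $w\in K_\mu$ if and only if $\int\Phi(\Lambda)g\,d\mu=0$ for every polynomial $g$. Equivalently,

$$
\Phi(\lambda(j))\int L_j\,d\mu=0\qquad\text{for all }j\in\mathbb N^n.
$$

If no $\Phi(\lambda(j))$ vanishes, the Weierstrass theorem forces $\mu=0$. If $\Phi(\lambda(j))=0$, then $d\mu=L_j\,dx$ is a solution, by orthogonality. Thus $k_{vv^T}$ is universal if and only if $F(\tau,\cdot)$ has no integer zero. ∎

## 5. Learned TKs Are Singular and Generically Universal

A minimizer of Problem (2) is not a generic matrix, so Theorem 9 does not apply to it directly. We connect the two by a dimension count of the kind used for generic semidefinite and semialgebraic programs (Alizadeh et al., 1997; Drusvyatskiy and Lewis, 2013).

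In this section $x_i$ denotes a training point. The points are in *general position* if their first coordinates are distinct and every subset of at most $c_d$ of them imposes independent conditions on polynomials in $x$ of degree at most $d$. Independent samples from a density have this property almost surely.

**Theorem 12.** *Fix the data and $C$. For almost every $W\succ0$, every minimizer $P$ of Problem (2) has the following properties.*

*(a) If $d\ge2$, then $P$ is singular. This also holds for $W=I$.*

*(b) The kernel $k_P$ is universal if and only if the kernel matrix $[k_P(x_i,x_j)]$ is nonsingular.*

*(c) If $n\ge2$ and the points are in general position, then $k_P$ is universal.*

**Proof.** Put $\mu_\alpha=\sum_i\alpha_iy_i\delta_{x_i}$ and $D(\alpha)=T_{\mu_\alpha}^*T_{\mu_\alpha}$. The objective of (2) is $\sum_i\alpha_i-\frac12\operatorname{tr}(D(\alpha)P)$. Both feasible sets are compact and convex, so by the minimax theorem each minimizer belongs to a saddle point $(P,\alpha)$.

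A small multiple of a nonzero element of $\mathcal A$ shows that the optimal value is positive. Hence $\alpha\ne0$, and $D(\alpha)\ne0$ because $\operatorname{rank}T_{\mu_\alpha}\ge1$. The matrix $P$ maximizes $\operatorname{tr}(D(\alpha)P)$ over the feasible set. This maximum is the largest eigenvalue $\lambda>0$ of $W^{-1/2}D(\alpha)W^{-1/2}$. Therefore $S=\lambda W-D(\alpha)$ satisfies

$$
S\succeq0,\qquad SP=0,\qquad P\ne0,\qquad W=\frac{D(\alpha)+S}{\operatorname{tr}(D(\alpha)P)}.\tag{7}
$$

(a) If $P\succ0$, then $S=0$ and $W$ is a multiple of $D(\alpha)$. In the upper left block of $D(\alpha)$, the entries indexed by the pairs of monomials $(1,z_1^2)$ and $(z_1,z_1)$ are equal. The corresponding entries differ for $I$ and for almost every $W$.

The remaining parts rest on the following claim.

*Let $\mathcal V\subset\mathbb R^{2q}$ be a subspace of codimension $c$, and let $j<c$. The weights $W$ for which some minimizer has range in $\mathcal V$ and a kernel matrix of nullity at most $j$ form a null set.*

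Let $\nu=q(2q+1)$, the dimension of the space of weights. Consider the pairs $P,S\succeq0$ with $SP=0$, $\operatorname{range}P\subset\mathcal V$ and $\operatorname{rank}P=r\ge1$. They form a semialgebraic set of dimension

$$
r(2q-c-r)+\frac{r(r+1)}2+\frac{(2q-r)(2q-r+1)}2=\nu-rc\le\nu-c.
$$

For fixed $P$, any two maximizers $\alpha$ of the concave quadratic objective differ by a null vector of its Hessian. The Hessian has the same nullity as the kernel matrix. So the triples $(P,S,\alpha)$ with $\alpha$ a maximizer and nullity at most $j$ form a semialgebraic set of dimension at most $\nu-c+j<\nu$. By (7), $W$ is a rational function of such a triple. Semialgebraic maps do not increase dimension (Bochnak et al., 1998, Section 2.8), which proves the claim.

(b) A nonzero null vector $\theta$ of the kernel matrix gives the annihilating measure $\sum_i\theta_i\delta_{x_i}$. So a universal kernel has a nonsingular kernel matrix. For the converse, use Theorem 9(a) and apply the claim with $j=0$ to each of the countably many hyperplanes $\mathcal V_t$.

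(c) By (b), it suffices to exclude a singular kernel matrix. For $J\subset\{1,\dots,m\}$, let

$$
\mathcal W_J=\{v:p_v^\pm(\cdot,x_i)=0\text{ for all }i\in J\}.
$$

Take the largest $J$ with $\operatorname{range}P\subset\mathcal W_J$. Let $\theta\ne0$ be a null vector of the kernel matrix, and let $p=p_v^\pm$ with $v\in\operatorname{range}P$. By Lemma 3(b), $p\in B_\mu$ for $\mu=\sum_i\theta_i\delta_{x_i}$. Since $n\ge2$, taking $z\in G$ with $z_l>b_l$ for all $l\ge2$ gives

$$
\sum_{i:\,(x_i)_1\le z_1}\theta_i\,p(z,x_i)=0.
$$

Order the points by their first coordinates. Each partial sum is a polynomial in $z$ that vanishes on an open set, so it vanishes identically. Subtracting consecutive sums gives $\theta_ip(\cdot,x_i)=0$ for all $i$. Thus every null vector is supported in $J$. In particular $J\ne\emptyset$, and the nullity is at most $|J|$.

If $|J|\ge c_d$, general position gives $\mathcal W_J=\{0\}$, contradicting $P\ne0$. Otherwise the $2|J|$ functionals $v\mapsto p_v^\pm(0,x_i)$, $i\in J$, are independent. Hence $\operatorname{codim}\mathcal W_J\ge2|J|>|J|$. Applying the claim to each of these finitely many subspaces completes the proof. ∎

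Parts (b) and (c) make no assertion about the single weight $W=I$. They hold with probability one after an arbitrarily small random perturbation of $I$ that has a density, and the perturbed problem is still convex.

## 6. The Sharp Threshold for the Complementary Basis

The closed-form expressions in Colbert and Peet (2020a) correspond to replacing $\mathbf 1[x\ge z]$ in (1) by $1-\mathbf 1[x\le z]$. We call this the *complementary basis*. It defines the same kernels as (1) when $n=1$, but not when $n\ge2$.

**Theorem 13.** *For the complementary basis, Theorem 8 holds with $\rho(n,d)$ replaced by $c_d+c_{d-1}$. Theorems 9, 11, 12(a) and 12(b) hold with $w_v=p_v^+-p_v^-$.*

**Proof.** Lemma 2 is unchanged, and now

$$
T_\mu v=A_{w_v}^++\int p_v^-(\cdot,x)\,d\mu(x).
$$

The first term vanishes for $z<a$, and the second is a polynomial. Extending from $Y$ as in Lemma 3, we find

$$
T_\mu v=0\iff w_v\in K_\mu\ \text{ and }\ \int p_v^-(\cdot,x)\,d\mu(x)=0.\tag{8}
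$$

If $\mu$ is a point mass, the two conditions are independent and each has codimension $c_d$. Otherwise Lemma 5 gives $f_{e_i}\notin\mathbb R(s)f$ for some $i$, and then $M\supset\mathcal P_df\oplus\mathcal P_{d-1}f_{e_i}$. In both cases $\operatorname{rank}T_\mu\ge c_d+c_{d-1}$.

For equality, rescale so that $X=[-1,1]^n$. This changes $P$ by a congruence and so preserves rank. Let $\mu$ be the product of $L_{d+1}(x_1)\,dx_1$ with a point mass at the origin in the other variables. The second condition in (8) then always holds. The function $f$ depends only on $s_1$, and Legendre's equation gives

$$
f''=\big(1+(d+1)(d+2)u_1^2\big)f-2u_1f'.
$$

Since $\partial u_1/\partial s_1=-u_1^2$, induction gives $f^{(j)}\in\mathcal P_jf+\mathcal P_{j-1}f'$. Hence $M=\mathcal P_df+\mathcal P_{d-1}f'$, and $\operatorname{rank}T_\mu\le c_d+c_{d-1}$.

The proofs of the other listed results use Lemma 3(b) only through the implication $T_\mu v=0\Rightarrow w_v\in K_\mu$ and its converse when $p_v^-=0$. Both follow from (8). ∎

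## 7. Conclusion

We have determined exactly how many zero eigenvalues the parameter of a Tessellated Kernel may have before universality can fail, in every dimension and degree and for both versions of the basis. Beyond this threshold, universality still holds generically, including for the singular matrices produced by kernel learning. For the basis (1) it has an explicit characterization when $d\le1$, while in general it is undecidable.

## Appendix A. An Example of Degree Two

Let $n=1$, $d=2$ and $X=[-1,1]$. For $\theta\in\mathbb R$, define $v$ by $p_v^-=0$ and

$$
p_v^+=(\Lambda_1-\theta)\frac{(z-x)^2}2=x^2-1-2x(z-x)-\theta\frac{(z-x)^2}2.
$$

Then $\chi_v(t)=t(t+1)-\theta$. By Theorem 9, $k_{vv^T}$ is universal unless $\theta\in\{0,2,6,12,\dots\}$. Conversely, if $\theta=t(t+1)$ with $t\in\mathbb N$, two integrations by parts show that $d\mu=L_t\,dx$ annihilates the RKHS. The test in Theorem 9(a) is therefore exact for this family.

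For $\theta=12$ the kernel is not universal, although $Q\ne0$ and $k_{vv^T}(x,x)>0$ on $X$. The annihilating measure is then (6), and $\ker T_\mu$ has dimension $7$ in $\mathbb R^{12}$. The orthogonal projection onto this subspace attains the threshold $\rho(1,2)=5$.

## References

F. Alizadeh, J.-P. Haeberly, and M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 1997.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

B. K. Colbert and M. M. Peet. A convex parametrization of a new class of universal kernel functions. *Journal of Machine Learning Research*, 21(45):1–29, 2020a. arXiv:1711.05477.

B. K. Colbert and M. M. Peet. A new algorithm for tessellated kernel learning. arXiv:2006.07693, 2020b.

J. Denef and L. Lipshitz. Power series solutions of algebraic differential equations. *Mathematische Annalen*, 1984.

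D. Drusvyatskiy and A. S. Lewis. Semi-algebraic functions have small subdifferentials. *Mathematical Programming*, 2013. arXiv:1004.0368.

G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 2004.

F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 1927.

Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

C. Micchelli, Y. Xu, and H. Zhang. Universal kernels. *Journal of Machine Learning Research*, 2006.

A. Talitckii, B. K. Colbert, and M. M. Peet. Efficient convex algorithms for universal kernel learning. *Journal of Machine Learning Research*, 25(203):1–40, 2024.
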